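\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bH}{\bar{H}}
\newcommand{\fin}{\hfill$\diamond$}
\DeclareMathOperator{\rank}{rank}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\huge How Many Agent Types Are Needed to Control a Network of Similar Subsystems with Free Link Gains?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the subsystems (agents) of a network share one sparsity pattern, structural controllability still allows each of them its own numerical parameters. A swarm built from a few numerical models may therefore be uncontrollable although it passes every structural test. We ask how many different models, or \emph{types}, a structurally controllable network needs. Agent parameters may be chosen within their pattern, and the gains of the links between agents are free and are not counted.
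First, we prove an exact min--max formula for the number of versions needed of each strongly connected component of the agent. These minima are attained simultaneously, and an optimal assignment is found in polynomial time.
Secondly, for \emph{similar systems}, in which all inputs are local and all interconnections also share a pattern, we show that the number of types lies between $\kappa/q$ and $\kappa$. Here $\kappa$ is a congestion number of the topology and $q$ is the number of states that an agent transmits. In particular, a structurally controllable similar system of planar robots that interact exactly within a common range needs at most five types, whatever its size and agent dimension, and five can be necessary.
Finally, whether one type suffices is decidable in polynomial time, whereas whether two suffice is NP-complete for a fixed six-state agent.
\end{abstract}

\section{Introduction}

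Robot swarms and other modular systems are assembled from many copies of a few kinds of subsystem, which we call \emph{agents}. Carvalho, Pequito, Aguiar, Kar and Johansson~\cite{Carvalho} model them as \emph{similar systems}: all agents have one sparsity pattern, and all interconnections have another. They give conditions under which agents that are not structurally controllable in isolation become so together. One of these conditions asks that the interconnection topology have no sources, and another that it be spanned by disjoint cycles~\cite[Thms.~2 and~3]{Carvalho}.

Structural controllability guarantees controllability for almost all values of the parameters, with every agent receiving its own values. A swarm of mass-produced agents lies in the set of measure zero about which this guarantee is silent. The distinction matters. If two robots have the same unactuated mode, and both depend on one signal of a common neighbor to excite it, then no choice of gains steers them independently. It is thus natural to ask \emph{how many numerically different agents are needed to turn structural controllability into controllability.} This paper answers that question when the link gains can be chosen freely.

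\vspace{0.2cm}
\noindent\textbf{Related Work: }
Structural controllability is due to Lin~\cite{Lin} and to Shields and Pearson~\cite{Shields}. For scalar agents, the two extremes of our question are known. With identical agents, the number of inputs needed is given by a maximum matching~\cite{LSB}. With all agents different, one input suffices~\cite{Cowan}. The work closest to ours is that of Zhao, Wang, Liu and Slotine~\cite{Zhao}. They express the number of inputs through ranks of mixed matrices, and observe on random networks with randomly placed types that it falls as the number of types grows. They do not optimize the placement on a given network. Peruzzo, Baggio and Ticozzi~\cite{Peruzzo} study how many nodes must be modified to obtain controllability. In their model each heterogeneous node has its own parameters, so they count nodes rather than types.

Networks of identical higher-order agents are treated in~\cite{Wang,XueRoy,Commault}, and~\cite{Xiang} gives examples in which heterogeneity changes controllability. When the agent matrices are given numerically and the link gains are free, controllability reduces to a connectivity condition and to rank tests at the agents' eigenvalues~\cite{Corfmat,Murota,ZhangZhou}; see also~\cite[Lem.~1]{ZhangXia}. These results test a given design. Graphical criteria for dependent parameters, such as~\cite{LiuMorse}, require each parameter to enter through a matrix of rank one, which fails as soon as two agents share it. We use the reduction just mentioned, together with the rank theory of mixed matrices~\cite{Murota}. To our knowledge, the minimum number of types has not been studied before.

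\vspace{0.2cm}
\noindent\textbf{Main Contributions: }
All results concern structurally controllable networks with free link gains.

\noindent$(i)$ We characterize, by a condition on the system digraph alone, which agents may share their parameters. This gives a min--max formula and a polynomial algorithm for the number of versions of each strongly connected component of the agent. For scalar agents it gives the exact trade-off between types and inputs, whose endpoints are the results of~\cite{LSB} and~\cite{Cowan}.

\noindent$(ii)$ For similar systems, we determine the number of types up to a factor equal to the number of transmitted states. For each topology without sources, we determine its worst case over $n$-state agents exactly. On such topologies, the cycle condition of~\cite{Carvalho}, which is not necessary for structural controllability, is necessary and sufficient for one type always to be enough. Swarms with a common interaction range need at most five types in the plane and twelve in space, and both numbers are attained.

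\noindent$(iii)$ We show that deciding whether two types suffice is NP-complete for a fixed agent pattern and a fixed interconnection pattern.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} contains the results and their proofs. Examples follow in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:conclusions}.

\section{Problem Statement}\label{sec:problem}

Let $V$ be a set of $r$ agents with dynamics
\begin{equation}\label{eq:system}
\dot x_v=A_vx_v+B_vu_v+\sum_{w\neq v}E_{v,w}x_w+F_vu_0,\qquad v\in V .
\end{equation}
Here $x_v\in\R^n$, $u_v$ is a local input vector and $u_0$ is a shared input vector. Either kind of input may be absent. All pairs $(A_v,B_v)$ have the same sparsity pattern $(\bA',\bB')$. Each $E_{v,w}$ and each $F_v$ has its own prescribed pattern, and their free entries are the \emph{link gains}. A \emph{realization} assigns real values to all free entries, and we write $(A,B)$ for the resulting overall pair. The network is \emph{structurally controllable} if some realization is controllable.

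\begin{definition}[\cite{Carvalho}]
The network is a \emph{similar system} if $u_0$ is absent and there are a pattern $\bH$ and a loopless digraph $G$ on $V$ such that $E_{v,w}$ has pattern $\bH$ when $(w,v)$ is an edge of $G$, and is zero otherwise. We call $(\bA',\bB',\bH)$ the \emph{template} and $G$ the \emph{topology}.\fin
\end{definition}

The \emph{type} of agent $v$ in a realization is the numerical pair $(A_v,B_v)$.

\subsubsection*{Problem}
Given a structurally controllable network~\eqref{eq:system}, determine the least number $\tau$ of distinct types in a controllable realization.\hfill$\circ$

Since the link gains are unrestricted, our lower bounds on $\tau$ hold for every choice of them. Our upper bounds will hold for almost every choice.

\section{Preliminaries and Terminology}\label{sec:prelim}

\subsection{Digraphs and Routings}

The \emph{system digraph} $\cD$ has the state vertices $\cX$ and the input vertices $\cU$. It has an edge $(z,x)$, with tail $z$ and head $x$, for each free entry of $[A,\,B]$ in row $x$ and column $z$. The edges that carry link gains are \emph{links}. For $R\subseteq\cX$, let $\partial R$ be the set of vertices outside $R$, inputs included, that have an edge into $R$. In a digraph $G$ on $V$, we write $N(S)$ for the set of vertices with an edge into $S$. A \emph{source} is a vertex without incoming edges.

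\begin{theorem}[\cite{Lin,Shields}]\label{thm:lin}
The network is structurally controllable if and only if
$(i)$ every state vertex is reachable from an input, or equivalently $\partial R\neq\emptyset$ for all nonempty $R\subseteq\cX$; and
$(ii)$ there is an injective map $\phi:\cX\to\cX\cup\cU$ such that $(\phi(x),x)$ is an edge for every $x$.\fin
\end{theorem}

By the Popov--Belevitch--Hautus test, $(A,B)$ is controllable if and only if
\[
P(s)=[\,sI-A,\;B\,]
\]
has full row rank at every $s\in\C$. Call a position $(x,z)$ of this matrix \emph{allowed} if $z=x$ or $(z,x)$ is an edge.

\begin{definition}
A \emph{routing} is an injective map $\phi:\cX\to\cX\cup\cU$ such that every position $(x,\phi(x))$ is allowed. It \emph{enters} a set $C\subseteq\cX$ if $\phi(x)\notin C$ for some $x\in C$.\fin
\end{definition}

Any family of vertex-disjoint cycles and input-rooted paths gives a routing: send each state on them to its predecessor, and fix all other states.

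\begin{definition}
A \emph{module} is a strongly connected component $K$ of the digraph of $\bA'$ that contains an edge, possibly a loop. Its copy in agent $v$ is $K_v\subseteq\cX$. Its \emph{version} in agent $v$ is the principal submatrix $A_v[K]$. For $R\subseteq\cX$, let
\[
\sigma_K(R)=\{v\in V:\ K_v\subseteq R\text{ and no edge goes from }K_v\text{ to }R\setminus K_v\}.
\]
\fin
\end{definition}

We use two theorems of K\H{o}nig~\cite{Schrijver}. In a bipartite graph, a maximum matching and a minimum vertex cover have the same size. The edges of a bipartite multigraph of maximum degree at most $k$ can be partitioned into $k$ matchings. We also use the matroid union algorithm, which finds disjoint bases of two matroids, if they exist, in polynomial time given independence tests~\cite{Schrijver}.

\subsection{Algebraic Tools}

Suppose that the edges of a digraph carry distinct indeterminates. If a square submatrix of the associated matrix $P(s)$ has a perfect matching of allowed positions, then its determinant is a nonzero polynomial. Indeed, take $s$ from each diagonal position of the matching and the indeterminate from each other position. No other matching produces this monomial. We refer to this fact as \emph{non-cancellation}.

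The next two lemmas are known in substance; see~\cite{Murota} for the first and~\cite{Corfmat,ZhangZhou} for the second. We prove them in the form needed here. Algebraic independence is always over $\Q$.

\begin{lemma}\label{lem:irr}
Let $Y$ be the matrix of a strongly connected digraph with at least one edge, with distinct indeterminates on the edges. Write $\det(sI-Y)=s^e\chi$ with $s\nmid\chi$. Then $\chi$ is irreducible over $\Q$ and involves every indeterminate of $Y$.

Further, let $\theta$ be a list of indeterminates containing those of $Y$, and let $\theta^*$ be algebraically independent values for them. Then $Y(\theta^*)$ has a nonzero eigenvalue. For any such eigenvalue $\lambda$, a polynomial $f\in\Q[s,\theta]$ vanishes at $(\lambda,\theta^*)$ only if $\chi$ divides $f$.\fin
\end{lemma}

\begin{IEEEproof}
As $\chi$ is homogeneous and not divisible by $s$, it suffices to prove the first claim for $g=\det(I-Y)$. Setting all variables outside a cycle $\Gamma$ to zero turns $g$ into the irreducible polynomial $1-\prod_{a\in\Gamma}y_a$. Every edge lies on a cycle, so $g$ involves every variable.

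Suppose $g=g_1g_2$. Since $g$ has degree one in each variable, each variable occurs in exactly one factor. By the specialization above, the variables of a cycle occur in the same factor. Since $g$ has total degree one in the variables of a row, edges with a common head occur in the same factor. Hence cycles that share a vertex belong to the same factor. By strong connectivity, all variables do, and the other factor is constant.

Finally, $\chi$ is monic of positive degree in $s$, and $\chi(0,\theta^*)\neq0$. By Gauss's lemma, $\chi(s,\theta^*)$ is the minimal polynomial over $\Q(\theta^*)$ of each of its roots. This gives the second claim.
\end{IEEEproof}

\begin{lemma}\label{lem:moving}
Assume that every state is reachable from an input. Fix the agent matrices so that the free entries of each single agent are algebraically independent, and let $\Lambda$ be the union of the spectra of the $A_v$. Then, for almost all link gains, $P(\lambda)$ has full row rank at every $\lambda\notin\Lambda$.\fin
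\end{lemma}

\begin{IEEEproof}
Let $h\in\C^\ell$ be the vector of link gains, and let $(A_0,B_0)$ be the overall pair at $h=0$. By expansion in powers of $1/s$, the $(x,z)$ entry of $(sI-A_0)^{-1}[I,\,B_0]$ is nonzero exactly when there is a link-free path, possibly trivial, from $z$ to $x$.

Fix a nonempty $R\subseteq\cX$, and let $\cJ$ be the set of tails of links with head in $R$. Consider the triples $(h,\lambda,[y])$ in which $\lambda\notin\Lambda$, $y$ is a row vector with support exactly $R$, taken up to scaling, and $yP(\lambda)=0$. We show that they form a set of dimension less than $\ell$. As there are finitely many $R$, the exceptional gains then lie in a proper algebraic subset, and the lemma follows.

For fixed $(\lambda,[y])$, each column in $\cJ$ imposes a nontrivial affine equation on $h$, and different columns involve different gains. It therefore suffices to show that the set $\Omega$ of pairs $(\lambda,[y])$ that occur is empty or has dimension less than $|\cJ|$.

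The columns outside $\cJ$ force the nonzero vector $\zeta=y(\lambda I-A_0)$ to be supported on $\cJ\cap\cX$. Thus $(\lambda,[\zeta])$ lies in $(\C\setminus\Lambda)\times\mathbb{P}(\C^{\cJ\cap\cX})$, which is irreducible of dimension $|\cJ\cap\cX|$. Suppose that $\Omega$ is nonempty and $\dim\Omega\geq|\cJ|$. Then $\cJ\subseteq\cX$, and the pairs $(\lambda,[\zeta])$ that occur are dense. Consequently $\zeta(\lambda I-A_0)^{-1}$ vanishes outside $R$ and annihilates $B_0$, identically in $\lambda$ and $\zeta\in\C^{\cJ}$.

Let $R'$ be the set of vertices with a link-free path to $\cJ$. We have just shown that $R'$ contains no input and that $R'\subseteq R$. Also $R\subseteq R'$, since $y=\zeta(\lambda I-A_0)^{-1}$. So $R=R'\supseteq\cJ$, and $R$ contains the tail of every edge whose head it contains. This contradicts $\partial R\neq\emptyset$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

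We start with a covering theorem for routings (Lemma~\ref{lem:cover}). From it we derive the criterion for sharing parameters (Theorem~\ref{thm:criterion}) and the min--max formula (Theorem~\ref{thm:minmax}). We then turn to similar systems, for which we bound $\tau$ in terms of the topology (Theorem~\ref{thm:topology}) and show that its exact computation is hard (Theorem~\ref{thm:hard}).

\begin{lemma}\label{lem:cover}
Let $\cD$ be a digraph on $\cX\cup\cU$ with no edges into $\cU$. Let $\cC$ be a family of disjoint subsets of $\cX$, called blocks, each inducing a strongly connected subgraph with at least one edge. Let $\sigma(R)$ be the set of blocks $C\subseteq R$ with no edge from $C$ to $R\setminus C$. For $k\geq1$, there are $k$ routings that together enter every block if and only if
\begin{equation}\label{eq:cover}
|\sigma(R)|\leq k\,|\partial R|\qquad\text{for all }R\subseteq\cX .
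\end{equation}
In time polynomial in $k$ and the size of $\cD$, one can find such routings or decide that there are none.\fin
\end{lemma}

\begin{IEEEproof}
\emph{Necessity.} A routing $\phi$ maps $R$ injectively into $R\cup\partial R$. If $C\in\sigma(R)$, then every element of $R$ that is mapped into $C$ belongs to $C$. If $\phi$ also enters $C$, then $\phi(R)$ misses a vertex of $C$. Hence one routing enters at most $|\partial R|$ blocks of $\sigma(R)$.

\emph{Sufficiency for $k=1$.} For each block $C$, give its edges algebraically independent weights. Let $Y_C$ be the resulting matrix, choose a nonzero eigenvalue $\lambda_C$, and put $Q_C=\lambda_CI-Y_C$. A proper minor of $Q_C$ omits a row, and hence a variable of the polynomial $\chi$ of Lemma~\ref{lem:irr}. That lemma and non-cancellation give the following rule.
\begin{itemize}
\item[$(*)$] The matrix $Q_C$ has rank $|C|-1$. The rank of any other submatrix of $Q_C$ is the maximum size of a matching of its allowed positions.
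\end{itemize}
Let $Q$ be the $\cX\times(\cX\cup\cU)$ matrix with $Q_C$ in the positions $C\times C$ and zeros elsewhere. Let $T$ have distinct indeterminates in all allowed positions outside the sets $C\times C$, and zeros elsewhere. We claim that $M=Q+T$ has full row rank over $\C(T)$.

Suppose not. Our first step is the K\H{o}nig--Egerv\'ary theorem for mixed matrices~\cite{Murota}, whose short proof we include. Choose a minimal dependent set $\cI$ of rows, and let $M_\cI$ be the matrix that they form. Then $yM_\cI=0$ for some $y$ with no zero entry. Let $\cJ$ be the union of the supports of the vectors in $\ker M_\cI$. No column outside $\cJ$ is a combination of the other columns, so
\begin{equation}\label{eq:mixed}
|\cI|-1=\rank M[\cI,\cJ]+|\cJ^c| .
\end{equation}
If an indeterminate $t$ occupied a position $(i,j)\in\cI\times\cJ$, we could take $z\in\ker M_\cI$ with $z_j\neq0$. Differentiating $M_\cI z=0$ with respect to $t$ and multiplying by $y$ would give $y_iz_j=0$, which is false. Hence $T[\cI,\cJ]=0$.

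Let $\cC'$ consist of the blocks contained in $\cI\cap\cJ$. For any other block $C$, rule $(*)$ and K\H{o}nig's theorem let us cover the allowed positions of $Q_C[\cI\cap C,\cJ\cap C]$ with rows and columns whose total number is the rank of that matrix. Remove the covering rows from $\cI$ to obtain $R$, and add the covering columns to $\cJ^c$ to obtain $Z$. Then~\eqref{eq:mixed} becomes
\[
|R|-1=\sum_{C\in\cC'}(|C|-1)+|Z| .
\]
Each $C\in\cC'$ is contained in $R$ and disjoint from $Z$. Every allowed position in a row of $R$ lies in a column of $Z$, or in $C\times C$ for some $C\in\cC'$. It follows that $\cC'\subseteq\sigma(R)$ and $R\cup\partial R\subseteq Z\cup\bigcup\cC'$. Therefore
\[
|R|+|\partial R|\leq|R|-1+|\sigma(R)| ,
\]
contrary to~\eqref{eq:cover}. This proves the claim.

Expanding a nonzero maximal minor of $Q+T$, we find new sets $\cI,\cJ$ such that $Q[\cI,\cJ]$ is square and nonsingular and $T[\cI^c,\cJ^c]$ has full row rank. Matchings in these two submatrices combine into a routing. The rows of $Q$ indexed by a block $C$ are dependent, so some $x\in C$ lies outside $\cI$. This row is matched through a position of $T$, whose column is outside $C$. Thus the routing enters every block.

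Finding such $\cI,\cJ$ amounts to finding disjoint bases of the column matroids of $[I,\,Q]$ and $[I,\,T]$; the first basis consists of the identity columns $\cI^c$ and the columns $\cJ$ of $Q$. By $(*)$, independence in both matroids is decided by bipartite matching. So the matroid union algorithm applies, and the weights are never needed.

\emph{Sufficiency for any $k$.} Replace each vertex by $k$ copies, and each edge by all $k^2$ edges between the copies of its ends. The copies of a block $C$ form a set $C^{(k)}$. It is strongly connected, because any two vertices of $C$, equal or not, are joined in $C$ by a walk of positive length.

Let $\tilde R$ be a set of states of the new digraph, with projection $R\subseteq\cX$. All copies of vertices of $\partial R$ lie in $\partial\tilde R$. Also, $C^{(k)}\in\sigma(\tilde R)$ implies $C\in\sigma(R)$. Hence
\[
|\sigma(\tilde R)|\leq|\sigma(R)|\leq k|\partial R|\leq|\partial\tilde R| ,
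\]
and one routing of the new digraph enters every $C^{(k)}$. Project its positions to $\cX\times(\cX\cup\cU)$. We obtain a bipartite multigraph of allowed positions in which rows have degree $k$ and columns have degree at most $k$. Partition it into $k$ matchings. Each meets every row and so is a routing. For every block $C$, one of them contains a position with row in $C$ and column outside $C$. All these steps take polynomial time.
\end{IEEEproof}

Call a set $S\subseteq V$ \emph{$K$-admissible} if a single routing enters $K_v$ for every $v\in S$. We now show that these are exactly the sets of agents that may share a version of $K$.

Suppose that a partition $\Pi_K$ of $V$ is given for each module $K$. A realization is \emph{conforming} if agents in the same class of $\Pi_K$ have the same version of $K$, for every $K$. It is \emph{standard} if, in addition, all agents agree on $B_v$ and on all entries of $A_v$ outside the submatrices $A_v[K]$. The standard realizations form a real vector space.

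\begin{theorem}\label{thm:criterion}
For a structurally controllable network~\eqref{eq:system} and partitions $\Pi_K$, the following are equivalent:
\begin{enumerate}
\item[$(1)$] some conforming realization is controllable;
\item[$(2)$] $|S\cap\sigma_K(R)|\leq|\partial R|$ for every module $K$, class $S\in\Pi_K$ and set $R\subseteq\cX$;
\item[$(3)$] for every module $K$, every class of $\Pi_K$ is $K$-admissible;
\item[$(4)$] almost every standard realization is controllable.
\end{enumerate}
These conditions can be tested in polynomial time.\fin
\end{theorem}

\begin{IEEEproof}
Clearly $(4)$ implies $(1)$. Lemma~\ref{lem:cover}, with $k=1$ and $\cC=\{K_v:v\in S\}$, gives the equivalence of $(2)$ and $(3)$, as well as the test.

Assume $(1)$, and let $\lambda$ be an eigenvalue of the version of $K$ shared by $S$. The rows $R$ of $P(\lambda)$ are independent and are supported on the columns $R\cup\partial R$. For $v\in S\cap\sigma_K(R)$, the columns $K_v$ of these rows consist of the singular matrix $\lambda I-A_v[K]$ and zeros, so they are dependent. Hence $|R|\leq|R|+|\partial R|-|S\cap\sigma_K(R)|$, which is $(2)$.

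Now assume $(3)$. Uncontrollability is an algebraic condition, so it suffices to find one controllable standard realization. Let $\theta$ list the agent parameters of a standard realization: one set of variables for each pair $(K,S)$ with $S\in\Pi_K$, and one common set for the remaining entries. Within a single agent, all these variables are distinct. Fix algebraically independent real values $\theta^*$. By Lemma~\ref{lem:moving}, it remains to show that for each of the finitely many $\lambda\in\Lambda$, some maximal minor of $P(\lambda)$ is a nonzero polynomial in the link gains.

Given a routing $\phi$, consider the minor of $P(s)$ on the columns $\phi(\cX)$, as a polynomial in the link gains. Take the monomial formed by the gains of those edges $(\phi(x),x)$ that are links. Its coefficient is
\[
\pm\prod_{v\in V}f_v(s,\theta),
\]
where $f_v$ is the minor of $[sI-A_v,\,B_v]$ on rows $\cI_v$ and columns $\phi(\cI_v)$, and $\cI_v$ is the set of states of agent $v$ that are not heads of those links. By non-cancellation, each $f_v$ is a nonzero polynomial. We choose $\phi$ so that no $f_v$ vanishes at $(\lambda,\theta^*)$.

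If $\lambda=0$, take $\phi$ from Theorem~\ref{thm:lin}. All its positions carry variables, so each $f_v(0,\theta)$ is a nonzero polynomial and does not vanish at $\theta^*$.

If $\lambda\neq0$, then $\lambda$ is an eigenvalue of the version belonging to some pair $(K,S)$. Let $\chi$ be the polynomial of Lemma~\ref{lem:irr} for this version, and let $\phi$ enter $K_v$ for all $v\in S$. We must check that $\chi$ divides no $f_v$. For $v\notin S$, the polynomial $f_v$ contains no variable of this version. For $v\in S$, choose $x\in K_v$ with $\phi(x)\notin K_v$, and note that row $x$ contains a variable of the version. There are two cases.
\begin{itemize}
\item The edge $(\phi(x),x)$ is a link. Then $f_v$ omits row $x$, so $\chi\nmid f_v$.
\item The edge carries an agent variable $a$, which does not occur in $\chi$. Up to sign, $\partial f_v/\partial a$ is the minor obtained by deleting row $x$ and column $\phi(x)$. It is nonzero by non-cancellation and omits row $x$. So $\chi\nmid\partial f_v/\partial a$, and hence $\chi\nmid f_v$.
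\end{itemize}
This proves $(4)$.
\end{IEEEproof}

\begin{remark}\label{rem:tau}
Take all the $\Pi_K$ equal. We see that $\tau$ is the least number of classes in a partition of $V$ whose classes are $K$-admissible for every module $K$. In particular, whether $\tau=1$ is decidable in polynomial time. It never helps to vary the input matrices, or the entries that couple different components of one agent.\fin
\end{remark}

\begin{theorem}\label{thm:minmax}
Let the network~\eqref{eq:system} be structurally controllable. For each module $K$, the least number of versions of $K$ in a controllable realization equals
\[
\rho_K=\max_{\emptyset\neq R\subseteq\cX}\left\lceil\frac{|\sigma_K(R)|}{|\partial R|}\right\rceil .
\]
One realization attains all these minima simultaneously, and the corresponding partitions $\Pi_K$ can be computed in polynomial time. Moreover, with $\rho=\max_K\rho_K$ (and $\rho=1$ if there is no module),
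\[
\rho\leq\tau\leq\prod_K\rho_K .
\]
\fin
\end{theorem}

\begin{IEEEproof}
Given a controllable realization, partition the agents by their version of each module. If $K$ has $k$ versions, summing condition $(2)$ of Theorem~\ref{thm:criterion} over the classes gives $|\sigma_K(R)|\leq k|\partial R|$. Thus $k\geq\rho_K$, and in particular $\tau\geq\rho$.

Conversely, Lemma~\ref{lem:cover} with $\cC=\{K_v:v\in V\}$ gives $\rho_K$ routings that together enter every $K_v$. Assigning each agent to a routing that enters its copy gives a partition $\Pi_K$ into at most $\rho_K$ admissible classes. It is found by trying $k=1,\dots,r$. By Theorem~\ref{thm:criterion}, some standard realization for these partitions is controllable. The type of an agent in it is determined by its versions, so there are at most $\prod_K\rho_K$ types.
\end{IEEEproof}

A module that is reachable from the agent's own inputs within the agent has $\rho_K=1$. Hence $\tau=\rho$ whenever at most one module is not reachable in this way.

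\begin{remark}
The formula resembles Edmonds' formula for covering a matroid by independent sets~\cite{Edmonds}, but admissible sets need not form a matroid. Take three scalar agents $a,b,c$ with loops, one link from $a$ to $b$, and one shared input acting on all three. The maximal admissible sets are $\{a,b\}$ and $\{c\}$.\fin
\end{remark}

\begin{corollary}\label{cor:scalar}
Consider scalar agents $\dot x_v=a_vx_v+\sum_{w\in N(\{v\})}h_{v,w}x_w+F_vu_0$ on a loopless digraph $G$, where $u_0\in\R^m$ and all $h_{v,w}$ and $F_v$ are free. The least $m$ for which the network can be made controllable with at most $k$ distinct values $a_v$ is
\[
m(k)=\max\left\{1,\ \max_{R\subseteq V}\left(\left\lceil\frac{|R\setminus N(R)|}{k}\right\rceil-|N(R)\setminus R|\right)\right\}.
\]
\fin
\end{corollary}

\begin{IEEEproof}
For $m\geq1$ the network is structurally controllable and has one module $K$. For nonempty $R$ we have $\sigma_K(R)=R\setminus N(R)$ and $|\partial R|=m+|N(R)\setminus R|$. Now solve $\rho_K\leq k$ for $m$.
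\end{IEEEproof}

For $k=1$, the inner expression is $|R|-|N(R)|$, and we recover the maximum matching formula of~\cite{LSB}. For $k=r$, we recover the single input of~\cite{Cowan}.

Next, we consider similar systems, where the roles of the template and the topology can be separated. The \emph{template digraph} is the digraph of $(\bA',\bB')$ together with an additional edge, called a \emph{hop}, from state $j$ to state $i$ whenever $\bH_{i,j}\neq0$. Let $d_K$ be the least number of hops on a walk from an input to the module $K$. This is finite for a structurally controllable system, because paths of $\cD$ project to walks of the template digraph, with links becoming hops. The \emph{depth} of the template is $d=\max_Kd_K$, or $0$ if there is no module. A walk with fewest hops can be taken to be a path, so $d\leq n-1$.

\begin{definition}
A \emph{backward walk} of length $d$ from $v$ is a sequence $v=v^0,v^1,\dots,v^d$ in which each $(v^{j+1},v^j)$ is an edge of $G$. Given one such walk from each $v\in S$, their \emph{congestion} is $\max_{j,w}|\{v\in S:v^j=w\}|$. Let $\kappa_d(G)$ be the least possible congestion for $S=V$.\fin
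\end{definition}

Thus $\kappa_0=1$, and $\kappa_d$ is nondecreasing in $d$. For $d\geq1$ it is finite exactly when $G$ has no sources. It can be computed by maximum flows in $d+1$ layered copies of $V$.

\begin{lemma}\label{lem:walks}
Let $K$ be a module of a structurally controllable similar system, and let $S\subseteq V$.
\begin{enumerate}
\item[$(a)$] If the agents of $S$ have backward walks of length $d_K$ with congestion one, then $S$ is $K$-admissible.
\item[$(b)$] If $S$ is $K$-admissible, then its agents have backward walks of length $d_K$ with the following property. For each $1\leq j\leq d_K$ there are pairwise distinct states $t_j(v)$, $v\in S$, such that $t_j(v)$ belongs to agent $v^j$. Moreover, the template digraph has a walk from the projection of $t_j(v)$ to $K$ that starts with a hop and has exactly $j$ hops.\fin
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
$(a)$ Choose a template path $z_0,\dots,z_t$ with $d_K$ hops that starts at an input and meets $K$ only at $z_t$. Let $j(i)$ be the number of hops after $z_i$. For $v\in S$, the copies of $z_i$ in the agents $v^{j(i)}$ form a path of $\cD$ from an input to $K_v$. Two of these paths could meet only at the same index $i$, which congestion one excludes. They therefore define a routing that enters every $K_v$ with $v\in S$.

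$(b)$ Let $\phi$ enter all these copies, and choose $\xi_v\in K_v$ with $\phi(\xi_v)\notin K_v$. By injectivity, the sequence $\xi_v,\phi(\xi_v),\phi^2(\xi_v),\dots$ follows edges backwards and either ends at an input or returns to $\xi_v$. In the first case it crosses at least $d_K$ links. In the second case its cycle contains a link, since $K$ is a strongly connected component of the agent, and we may go round the cycle repeatedly.

In both cases, let $t_j(v)$ be the tail of the $j$th link crossed, and let $v^j$ be its agent. This defines a backward walk, and the part of $\cD$ traversed projects to the required template walk. Finally, $t_j(v)$ determines $v$: starting from it, apply $\phi^{-1}$ until $j$ links have been crossed, and the state reached belongs to agent $v$.
\end{IEEEproof}

\begin{lemma}\label{lem:split}
If $\kappa_d(G)\leq k$, then $V$ can be partitioned into at most $k$ classes, each of which has backward walks of length $d$ with congestion one.\fin
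\end{lemma}

\begin{IEEEproof}
This is the usual decomposition of an integer flow. The case $d=0$ is trivial. Otherwise, take walks of congestion at most $k$. Form a bipartite multigraph with left vertices $(w,j)$ for $0\leq j<d$ and right vertices $(w,j)$ for $1\leq j\leq d$. For each step of each walk, join left $(v^j,j)$ to right $(v^{j+1},j+1)$. For $0<j<d$, the two vertices $(w,j)$ have equal degrees. Join them by enough \emph{idle} edges to raise these degrees to $k$. Color the edges properly with $k$ colors, and give $v$ the color of the only edge at $(v,0)$.

Suppose that a non-idle edge of some color arrives at right $(w,j)$, with $j<d$. Then no idle edge at $(w,j)$ has that color, so a non-idle edge of that color leaves left $(w,j)$. Following its own color thus gives each agent a backward walk of length $d$. Walks of one color never coincide at the same step, because each color is a matching.
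\end{IEEEproof}

The \emph{chain template} of depth $d$ has states $z_0,\dots,z_d$, one input acting on $z_0$, loops at $z_1,\dots,z_d$, and hops from $z_{i-1}$ to $z_i$. By Theorem~\ref{thm:lin}, it is structurally controllable on every topology without sources.

\begin{theorem}\label{thm:topology}
Consider a structurally controllable similar system whose template has depth $d$, and in which $\bH$ has at most $q$ nonzero columns, $q\geq1$. Then
\[
\left\lceil\frac{\kappa_d(G)}{q}\right\rceil\leq\rho\leq\tau\leq\kappa_d(G).
\]
For the chain template of depth $d$, we have $\tau=\kappa_d(G)$ on every topology without sources.\fin
\end{theorem}

\begin{IEEEproof}
The first inequality is trivial for $d=0$. Otherwise, choose $K$ with $d_K=d$, and partition $V$ into $\rho_K$ classes that are $K$-admissible. Apply Lemma~\ref{lem:walks}$(b)$ to each class. An agent has at most $q$ states from which a hop starts, so the walks of one class have congestion at most $q$. Hence $\kappa_d(G)\leq q\rho_K$. For the chain template, $t_j(v)$ must be a copy of $z_{d-j}$, and the same argument gives $\kappa_d(G)\leq\rho_K$.

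The middle inequality is part of Theorem~\ref{thm:minmax}. For the last one, take the partition of Lemma~\ref{lem:split} with $k=\kappa_d(G)$. Truncating the walks and using Lemma~\ref{lem:walks}$(a)$ shows that each class is $K$-admissible for every $K$. Remark~\ref{rem:tau} completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:worst}
Let $G$ have no sources. Among the $n$-state templates that are structurally controllable on $G$, the largest value of $\tau$ is $\kappa_{n-1}(G)$. One type suffices for every template that is structurally controllable on $G$ if and only if $G$ is spanned by disjoint cycles.\fin
\end{corollary}

\begin{IEEEproof}
The first claim follows from $d\leq n-1$ and the chain template. For the second, $\kappa_1(G)=1$ means that the agents can choose distinct in-neighbors. Such a choice is a permutation whose cycles span $G$, and conversely. Iterating the permutation gives $\kappa_d(G)=1$ for every $d$.
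\end{IEEEproof}

When interactions are mutual, the dependence on the depth disappears. A \emph{range topology} is one whose agents are points of Euclidean space, with edges in both directions between two agents exactly when their distance is at most a common range.

\begin{corollary}\label{cor:five}
Let $G$ be symmetric and without isolated vertices, and suppose that no vertex has more than $\alpha$ pairwise nonadjacent neighbors. Then, for every $d\geq1$,
\[
\kappa_d(G)=\max_{\emptyset\neq S\subseteq V}\left\lceil\frac{|S|}{|N(S)|}\right\rceil\leq\alpha .
\]
Every structurally controllable similar system on a range topology has $\tau\leq5$ in $\R^2$ and $\tau\leq12$ in $\R^3$. Both bounds are attained.\fin
\end{corollary}

\begin{IEEEproof}
Walks of the form $v,v^1,v,v^1,\dots$ show that $\kappa_d=\kappa_1$, and Hall's theorem gives the formula for $\kappa_1$. The bound uses a count familiar from star factors~\cite{Amahashi}. The set $S_0=S\setminus N(S)$ is independent, and its neighbors lie in $N(S)\setminus S$. Each vertex of $S_0$ has a neighbor, so $|S_0|\leq\alpha|N(S)\setminus S|$. Hence $|S|=|S\cap N(S)|+|S_0|\leq\alpha|N(S)|$.

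Now let $G$ be a range topology. If it has an isolated vertex, structural controllability forces $d=0$, and $\tau=1$. Otherwise, note that two nonadjacent neighbors of a point subtend an angle greater than $60^\circ$ at it. This gives $\alpha\leq5$ in the plane. In space it gives $\alpha\leq12$, since at most twelve directions are pairwise at least $60^\circ$ apart~\cite{Schutte}.

For sharpness, place one agent at the origin, and the others at the vertices of a regular pentagon or icosahedron whose circumradius is the range. The edges of these figures are longer than the circumradius, so $G$ is a star with $5$ or $12$ leaves. The chain template of depth one then needs $5$ or $12$ types.
\end{IEEEproof}

\begin{remark}
With one extra type, a planar swarm can assign the types in a distributed way and without knowing the template. The agents first compute a maximal matching, which takes $O(\log r)$ rounds with high probability~\cite{Israeli}. Matched and isolated agents take type $1$. Every other agent selects a neighbor, which hands out distinct types from $\{2,\dots,6\}$ to those that selected it. Five types are enough for this, because unmatched agents are pairwise nonadjacent. Within each type, the walks back and forth to the partner or selected neighbor have congestion one, so Lemma~\ref{lem:walks}$(a)$ applies. If there is an isolated agent, then $d=0$ and every assignment works.\fin
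\end{remark}

Finally, we show that the polynomial algorithm for modules does not extend to whole agents, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
There is a fixed template with six states and one input, structurally controllable on every topology without sources, for which it is NP-complete to decide whether such a topology has $\tau\leq2$. This holds even among topologies with $\rho=2$.\fin
\end{theorem}

\begin{IEEEproof}
Membership in NP follows from Theorem~\ref{thm:criterion} and Remark~\ref{rem:tau}.

\emph{The template.} The states form groups $X_0,X_1,X_2,X_3$ of sizes $1,2,2,1$. The input acts on $X_0$. The pattern $\bA'$ is block diagonal, with a zero block on $X_0$ and full blocks on the modules $X_1,X_2,X_3$. There is a hop from every state of $X_{i-1}$ to every state of $X_i$. Theorem~\ref{thm:lin} gives structural controllability when $G$ has no sources, and $d_{X_i}=i$.

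If $S$ is $X_i$-admissible, its agents have backward walks of length $i$ with distinct endpoints. This is Lemma~\ref{lem:walks}$(b)$, since $t_i(v)$ is a copy of the only state of $X_0$. Conversely, walks of length $i$ with distinct endpoints and congestion at most two lift to disjoint paths from inputs, because the intermediate groups have two states each. Such walks therefore make $S$ $X_i$-admissible.

\emph{Gadgets.} A gadget of kind $i\in\{1,2,3\}$ has four layers of agents $L_0,\dots,L_3$. The layers $L_0$ and $L_i$ have two agents each, and the other two have one each. All edges from $L_{j+1}$ to $L_j$ are present, with indices modulo $4$. Our topology consists of disjoint gadgets and further agents called \emph{clients}. \emph{Attaching} a gadget to a set of clients adds all edges from its layer $L_1$ to that set. There are no other edges. For a coloring of the clients with two colors, consider the condition
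\begin{itemize}
\item[$(\mathrm{C}_i)$] the clients of each color can be assigned injectively to gadgets of kind $i$ attached to them.
\end{itemize}
We claim that $\tau\leq2$ if and only if some coloring satisfies $(\mathrm{C}_1)$, $(\mathrm{C}_2)$ and $(\mathrm{C}_3)$.

Suppose that all agents are colored with two colors, and that both classes are admissible for all three modules. Each gadget has a one-agent layer $L_j$, where all backward walks of length $j$ from $L_0$ end. So the two agents of $L_0$ have different colors. Fix a color and an index $i$, and take walks of length $i$ with distinct endpoints. In every gadget, the walk from $L_0$ uses one endpoint in $L_i$. This leaves one endpoint in $L_i$ if the gadget has kind $i$, and none otherwise. A client's walk ends in the layer $L_i$ of an attached gadget, so $(\mathrm{C}_i)$ holds.

Conversely, suppose that a coloring of the clients satisfies $(\mathrm{C}_i)$. Extend it, independently of $i$, by giving each two-agent layer both colors and coloring the other gadget agents arbitrarily. Fix a color. Let each gadget agent of that color walk $i$ steps backwards in its gadget. Let each client of that color walk into its assigned gadget, to the endpoint in $L_i$ not used by the walk from $L_0$. Count clients as starting in layer $0$. In each gadget, at most two walks start in layer $0$, and at most one starts in any other layer. Walks that start in different layers are in different layers at every step. Thus the endpoints are distinct and the congestion is at most two, so the color class is $X_i$-admissible. This proves the claim.

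\emph{The reduction.} In the NP-complete problem \textsc{Set Splitting}~\cite{Garey}, we are given a family of finite sets of size at least two. We must color their elements with two colors so that no set is monochromatic. For an element $w$ that lies in $t$ sets, create clients $w_1,\dots,w_t$, one for each occurrence, and clients $w'_1,\dots,w'_t$. For each $j$, with indices modulo $t$, attach a new gadget of kind $1$ to $\{w_j,w'_j\}$, one of kind $2$ to $\{w'_j,w_{j+1}\}$, and one of kind $3$ to $\{w'_j\}$. For each set $e$, attach $|e|-1$ new gadgets of kind $3$ to the $|e|$ clients that represent its occurrences. The topology has linear size and no sources.

Conditions $(\mathrm{C}_1)$ and $(\mathrm{C}_2)$ together say that all the $w_j$ have one color and all the $w'_j$ have the other. Condition $(\mathrm{C}_3)$ says that no set has all its occurrences in one color. Hence $\tau\leq2$ exactly when the family can be split.

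Each condition $(\mathrm{C}_i)$ can be satisfied on its own, so $\rho_{X_i}\leq2$ for every $i$. The two agents of a layer $L_0$ must differ in the version of some module. Therefore $\rho=2$.
\end{IEEEproof}

\section{Illustrative Examples}\label{sec:examples}

Consider the chain template of depth one,
\[
\dot\xi_v=b_vu_v,\qquad \dot\eta_v=a_v\eta_v+\sum_{w\in N(\{v\})}h_{v,w}\xi_w ,
\]
on a symmetric star with center $c$ and $\ell$ leaves. The network is structurally controllable. However, if two leaves $v,v'$ have $a_v=a_{v'}$, then $h_{v',c}\eta_v-h_{v,c}\eta_{v'}$ evolves independently of the inputs. In Theorem~\ref{thm:minmax}, let $R$ consist of the states $\eta_v$ of the leaves. Then $|\sigma_K(R)|=\ell$ and $\partial R=\{\xi_c\}$, so $\tau=\kappa_1(G)=\ell$. On a directed ring, the same template needs only one type.

Next, replace $\xi_v$ by $q$ separately actuated states, each with a hop into $\eta$, and let $G$ be any topology without sources. Up to $q$ agents of one type can now rely on the same in-neighbor, each through a different state. Hence $\tau=\lceil\kappa_1(G)/q\rceil$, and the lower bound of Theorem~\ref{thm:topology} is also attained.

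Without symmetry, small degrees do not keep $\tau$ small. Let $G$ be a complete binary tree of height $n-1\geq1$, directed away from the root, with one extra edge from a leaf to the root. Backward walks are unique, and those of all leaves reach the root after $n-1$ steps. As all out-degrees are at most two, $\kappa_{n-1}(G)=2^{n-1}$. The chain template with $n$ states thus needs $2^{n-1}$ types.

Finally, for scalar agents on the symmetric star with $\ell$ leaves, Corollary~\ref{cor:scalar} gives $m(k)=\max\{1,\lceil\ell/k\rceil-1\}$. With $\ell=12$, identical agents need eleven inputs, two types need five, and six types need one.

\section{Conclusions and Further Research}\label{sec:conclusions}

We have determined how much numerical variety structural controllability presupposes among agents with a common pattern, when the link gains are free. For each module, the answer is an exact ratio that can be computed in polynomial time. For whole agents of a similar system, it is NP-hard to compute, but it is within a factor $q$ of the congestion of backward walks. By duality, the results apply to observability after all edges are reversed.

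Two questions remain open. The first is whether $\tau/\rho$ is bounded by an absolute constant for similar systems; we have shown only that it is at most $q$ and can exceed one. The second concerns links that are also constrained, for instance to scalar multiples of one numerical matrix. Our lower bounds remain valid in that setting, but the proofs of our upper bounds use independent gains.

\end{document}
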